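# Trading Rank for Space in Streaming Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an $n\times d$ matrix with best rank-$k$ approximation $A_k$. Clarkson and Woodruff showed that one pass over the rows of $A$ needs $\Omega(nk/\epsilon)$ bits to return a rank-$k$ matrix $\tilde A$ with

$$\|A-\tilde A\|\le(1+\epsilon)\|A-A_k\|$$

in the Frobenius norm. They also gave a bicriteria algorithm, whose output has higher rank and so escapes their lower bounds. We bound how much space can be saved by allowing rank $r\ge k$.

Our results are for randomized one-pass algorithms with failure probability $1/6$, on integer entries of $O(\log(nd))$ bits. Space is the memory kept between updates, or between rows when the input is row-wise. Below, $\beta$ is an absolute constant and $\tilde O$ hides a power of $\log(nd)$.

1. (Row-wise lower bound) If $d\ge k/\epsilon$ and $n\ge\beta(r/k)^4k/\epsilon$, the space must be
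$$\Omega\big(nk\epsilon^{-1}e^{-4r/k}(k/r)^{16}\big).$$

2. (Row-wise upper bound) There is an algorithm using space
$$\tilde O\big((n+d)k(1+\epsilon^{-1}e^{-2r/k})+k^2\epsilon^{-2}\big).$$

3. (Turnstile lower bound) If $\min(n,d)\ge\beta k\epsilon^{-2}\log(nd)$, the space must be $\Omega((n+d)k\epsilon^{-1}\log(nd))$, even with no limit on the rank.

## 1 Introduction

A rank-$k$ matrix is described by about $(n+d)k$ numbers, but finding a good one in a single pass takes $1/\epsilon$ times as much memory. Clarkson and Woodruff [CW09] proved this for turnstile updates, which add arbitrary amounts to entries in arbitrary order. They also proved an $\Omega(nk/\epsilon)$ bound for a matrix given one row at a time.

Both proofs use the rank constraint exactly. The end of the stream plants $k$ very large entries, and the columns containing them must then span the output [CW09, Lemma 4.11]. An output of rank $2k$ is under no such obligation. The same paper offers an approximation of rank $O(k/\epsilon)$ as a substitute for the SVD, so it is natural to ask whether the factor $1/\epsilon$ is only the price of insisting on rank $k$.

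The answer depends on the stream. For row-wise input, the factor decays exponentially in $r/k$, and we determine the rate to within a factor of two. For turnstile input on large matrices, it does not decay at all.

### 1.1 Results and Related Work

Write $\Delta_k:=\|A-A_k\|$.

**Problem 1.1.** Rank-$(k,r)$ Approximation. *Given integers $r\ge k\ge1$, a value $\epsilon\in(0,1)$, and an $n\times d$ matrix $A$, output at the end of the stream a matrix $\tilde A$ of rank at most $r$ with $\|A-\tilde A\|\le(1+\epsilon)\Delta_k$.*

Figure 1 lists the bounds. To compare the row-wise ones, suppose that $n\ge d\ge k/\epsilon$ and that $n$ is at least a large constant times $k/\epsilon^2$. Write $r=\alpha k\ln(1/\epsilon)$. Then, up to polylogarithmic factors, the optimal space lies between

$$nk\,\epsilon^{-\max(0,\,1-4\alpha)}\qquad\text{and}\qquad nk\,\epsilon^{-\max(0,\,1-2\alpha)}.$$

So rank $o(k\log(1/\epsilon))$ cannot improve the exponent of $1/\epsilon$ in [CW09], while rank $\frac12k\ln(1/\epsilon)$ reduces it to zero. For $r=O(k)$, the bound $\Omega(nk/\epsilon)$ holds with no logarithmic loss. We do not know the exact rate between $2$ and $4$, or whether the additive term $k^2/\epsilon^2$ is needed.

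| Space | Model | Rank | Theorem |
|---|---|---|---|
| $O((n+d)k\epsilon^{-1}\log(nd))$ | row-wise | $k$ | [CW09, 4.5] |
| $\Omega(nk\epsilon^{-1})$ | row-wise | $k$ | [CW09, 4.10] |
| $\tilde O((n+d)k(1+\epsilon^{-1}e^{-2r/k})+k^2\epsilon^{-2})$ | row-wise | $r$ | 2.1 |
| $\Omega(nk\epsilon^{-1}e^{-4r/k}(k/r)^{16})$ | row-wise | $r$ | 2.7 |
| $\Omega((n+d)k\epsilon^{-1}\log(nd))$ | turnstile | $k$ | [CW09, 4.13] |
| $\Omega((n+d)k\epsilon^{-1}\log(nd))$ | turnstile | any | 3.1 |

*Figure 1: One-pass bounds, in bits. Each lower bound needs $n$ and $d$ to be as large as its theorem specifies.*

For turnstile updates, Boutsidis, Woodruff and Zhong [BWZ16] attain rank $k$ with $O((n+d)k/\epsilon)+\mathrm{poly}(k/\epsilon)$ words. Theorem 3.1 shows that no increase in rank improves the leading term. In its range, it also shows that the bicriteria algorithm of [CW09, Theorem 4.7] uses optimal space when $n\ge d/\epsilon$.

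Much of the later work on row-wise streams asks only for a right subspace. Frequent Directions finds one of dimension $k$ with $O(dk/\epsilon)$ numbers [GLPW16], and Woodruff [Woo14] proved that $\Omega(dk/\epsilon)$ bits are necessary. Price and Xun [PX24] find the top right singular vector in near-linear space, given a polylogarithmic spectral ratio. These algorithms need not remember anything about individual rows, which is the main cost in Problem 1.1.

Closest to our algorithm is the online PCA of Boutsidis, Garber, Karnin and Liberty [BGKL15], Karnin and Liberty [KL15], and Bhaskara *et al.* [BLVZ19]. These methods embed each row on arrival, in a dimension polynomial in $1/\epsilon$. Our capping step (§2.1.1) is a variant of the thresholding rule in the first two papers.

Our amplification step (§2.1.2) resembles Oja's rule [Oja82], with a matrix step size chosen by a potential function. The potential combines the trace exponential, familiar from [WK08, Tro12], with the Riccati recursion of linear-quadratic control. It was suggested by the matrix Carleson embedding problem [NPTV02].

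### 1.2 Techniques for the Lower Bounds

The row-wise instance has no planted large entries. It has $t$ phases of $N$ Gaussian rows each, drawn from nested random subspaces of geometrically decreasing dimension. A direction in the last subspace collects squared mass $N$ in every phase, so $A_k$ captures about $ktN$.

The algorithm must decide what to remember about a phase before it knows which directions will survive. With little memory, what it remembers about distant phases is nearly orthogonal. Each output direction then collects only a geometric series, and the series is small enough that $r$ such directions capture less than $A_k$ does.

For turnstile updates, Alice inserts a sum of Gaussian matrices at geometrically increasing scales. Bob deletes the larger scales, leaving a few more on $k$ columns than on the rest. Geometric scales are used in [CW09, DIPW10]. Hiding heavy coordinates in Gaussian noise follows the bound of Price and Woodruff [PW11] for sparse recovery with non-sparse output.

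### 1.3 Notation and Terminology

We write $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm, and $\langle X,Y\rangle:=\operatorname{tr}X^TY$. The singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros, and $X_k$ is a best rank-$k$ approximation. Weyl's inequality gives $\sigma_i(X+Y)\ge\sigma_{i+m}(X)$ when $Y$ has rank at most $m$.

The projection onto a subspace $V$ is $P_V$. The function $x_+:=\max(x,0)$ acts on a symmetric matrix through its eigenvalues. A *sign matrix* has uniform $\pm1$ entries, fully independent unless stated otherwise.

Let $U:=\tilde X/\|\tilde X\|$, with $U:=0$ if $\tilde X=0$. Projecting $X$ onto the line through $U$ gives

$$\|X-\tilde X\|^2\ge\|X\|^2-\langle X,U\rangle^2.\tag{1}$$

An *online procedure* reads a matrix row by row, and after each input row it emits the corresponding row of an output matrix. Its memory does not include the rows already emitted.

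### 1.4 Bit Complexity

Inputs are $O(\log(nd))$-bit integers, and a *word* has $O(\log(nd))$ bits. The output is a function of the final memory state. We allow exact computation while one update or row is processed, and after the stream ends. Everything carried to the next update or row is counted in bits. We make no claim about running time.

An error is *negligible* if it can be made smaller than any fixed negative power of $nd$ by increasing the word length by a constant factor.

Our hard inputs are Gaussian with polynomially bounded variance, and have $\epsilon\ge1/d$. To make them legal, each player multiplies their entries by a large power $K$ of $nd$, rounds them, and replaces any that overflow a word by zero. The output is divided by $K$. With probability at least $0.999$, this changes $A$ by at most $\epsilon/3$ in norm. A correct answer then satisfies, for the unrounded $A$,

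$$\|A-\tilde A\|\le(1+\epsilon)\Delta_k+\epsilon.\tag{2}$$

### 1.5 Communication Complexity

An algorithm with $s$ bits of space gives a one-way protocol, in which each player processes part of the stream and passes on the state. Since we use a fixed input distribution, we may fix the algorithm's coins. We need three standard facts.

**Fact 1.2.** *If $g$ is a standard Gaussian vector and $Z$ is any random variable, then $\mathbf E\|\mathbf E[g\mid Z]\|^2\le2I(g;Z)$, where $I$ is mutual information in bits.*

*Proof.* Apply the Donsker–Varadhan inequality to $x\mapsto m^Tx$. It shows that a law with mean $m$ has relative entropy at least $\|m\|^2/2$ nats from the standard Gaussian. Now average over $Z$. □

**Fact 1.3.** [DS01] *If $G$ is an $N\times a$ standard Gaussian matrix and $u\ge0$, then $\mathbf P\{\|G\|_2>\sqrt N+\sqrt a+u\}\le e^{-u^2/2}$.*

**Fact 1.4.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\theta\in(0,1)$, and fix a subspace $W\subseteq\mathbb R^a$ of dimension at most $c_1\theta^2a$. If $V$ is a uniformly random subspace of dimension $a'$, then $\|P_WP_V\|_2^2\le a'/a+\theta$, except with probability $2e^{-c_1\theta^2a}$.*

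*Proof.* For a unit vector $x$, concentration on the sphere gives $|x^TP_Vx-a'/a|\le\theta/2$, except with probability $2e^{-\Omega(\theta^2a)}$. Take a union bound over a $1/4$-net of the unit sphere of $W$, of size at most $9^{\dim W}$. The norm of a symmetric form is at most twice its largest absolute value on such a net. See [Ver18, Chapters 4 and 5]. □

## 2 Row-wise Updates

### 2.1 Upper Bounds

**Theorem 2.1.** *Suppose $A$ is given row-wise. There is a one-pass algorithm that solves Rank-$(k,r)$ Approximation with probability at least $5/6$, keeping*

$$\big((n+d)k(1+\epsilon^{-1}e^{-2r/k})+k^2\epsilon^{-2}\big)\log^{O(1)}(nd)$$

*bits between rows.*

The algorithm builds a matrix $W$ online and projects $A$ onto its columnspace. This loses some mass in the top $k$ directions. The main lemma lets the other $r-k$ directions make up the loss.

In this subsection, $L=O(\log(nd))$ is an integer larger than a suitable absolute constant, and $\eta:=1/L$. All dimensions are polynomial in $nd$, and the input to each procedure has one-word fixed-point entries.

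**Lemma 2.2.** *Let $\lambda_0=(nd)^{-O(1)}$. There is a randomized online procedure that reads an $n\times D$ matrix $B$ and emits a matrix $W$ with $\tilde O(r+De^{-2L})$ columns and one-word entries, using $\tilde O(D^2+Dr)$ bits. With probability at least $0.98$, every orthogonal projection $P$ with $PW=W$ satisfies*

$$\|(I-P)B\|_2^2\le(L+O(1))\,\sigma_r^2(PB)+2\lambda_0.$$

We apply it to a sketch of $A$, using the following form of a theorem of Cohen, Nelson and Woodruff [CNW16]. A proof is in §A.2.

**Lemma 2.3.** *Let $F$ have $d$ columns, with $\|F\|_2\le1$ and $\|F\|^2\le h$ for an integer $h\ge2$. Let $S$ be a $4h$-wise independent $d\times D$ sign matrix, where $D$ is at least a large constant times $h/\eta^2$. Then $\|F(SS^T/D-I)F^T\|_2\le\eta$ with probability at least $0.99$.*

*Proof.* (of Theorem 2.1.) If $\epsilon<1/(nd)$, store $A$. Otherwise we may assume $r/k=O(\log(nd))$, since a larger $r$ improves the claimed bound by at most a constant factor. Put $L:=\lfloor r/k\rfloor-c$ for a large integer constant $c$. If $L$ is too small for the lemmas, then $r=O(k)$, and we use the rank-$k$ algorithm of [CW09, Theorem 4.5], which takes $O((n+d)k\epsilon^{-1}\log(nd))$ bits.

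Let $h:=\lceil k+10k/\epsilon\rceil$. Choose $S$ as in Lemma 2.3, with $D=O(hL^2)$ a power of four. The algorithm is as follows.

1. Feed the rows of $B:=AS/\sqrt D$ to Lemma 2.2, and store its output $W$.
2. Include in $W$ the columns of $AS'$, where $S'$ is a second sign matrix, chosen as in Lemma 2.3 for $h=2k$.
3. Accumulate $W^TA$ exactly, adding one outer product per row.
4. At the end, let $P$ project onto the columnspace of $W$. Compute $PA$ from $W$ and $W^TA$, and return $\tilde A:=(PA)_r$.

The space is as claimed. If $A$ has rank at most $2k$, apply Lemma 2.3 to an orthonormal basis of its rowspace. With probability $0.99$, the matrices $AS'$ and $A$ have the same columnspace, and then $\tilde A=A_r$.

Suppose the rank exceeds $2k$. As in [CW09, Lemma 4.1], the nonzero singular values of an integer matrix have product at least one, so $\Delta_k\ge\sigma_{k+1}(A)\ge1/\|A\|$. We can therefore fix $\lambda_0$ in advance with $\lambda_0\le\mu:=\epsilon\Delta_k^2/(10k)$.

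The matrix $F:=(AA^T+\mu I)^{-1/2}A$ has $\|F\|_2\le1$ and $\|F\|^2\le k+\Delta_k^2/\mu\le h$. By Lemma 2.3, with probability $0.99$,

$$(1-\eta)AA^T-\eta\mu I\preceq BB^T\preceq(1+\eta)AA^T+\eta\mu I.$$

Put $\ell:=\|(I-P)A\|_2^2$ and $g:=\sigma_r^2(PA)$. It follows that

$$(1-\eta)\ell\le\|(I-P)B\|_2^2+\eta\mu,\qquad\sigma_r^2(PB)\le(1+\eta)g+\eta\mu.$$

Lemma 2.2 now gives $\ell\le(L+O(1))g+6\mu$. For large enough $c$, this is at most $(r/k-1)g+6\mu$.

Since $A^TA\preceq A^TPA+\ell I$, we have $\sigma_i^2(PA)\ge\sigma_i^2(A)-\ell$ for every $i$. By the Pythagorean theorem,

$$\|A-\tilde A\|^2=\|A\|^2-\sum_{i\le r}\sigma_i^2(PA)\le\Delta_k^2+k\ell-(r-k)g\le(1+\epsilon)\Delta_k^2.$$

The total failure probability is at most $0.03$. □

#### 2.1.1 Capping the Spectrum

The first ingredient of Lemma 2.2 records enough directions to leave a residual of prescribed spectral norm.

**Lemma 2.4.** *Given $\lambda>0$, there is a deterministic online procedure, using $O(D^2)$ words, that reads an $n\times D$ matrix $B$ and emits an $n\times m$ matrix $Y$. Each column of $Y$ is zero until the procedure starts it. For some $V$ with orthonormal columns:*

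1. *$\|B-YV^T\|_2^2\le(1+\eta)\lambda$.*
2. *If $\sigma_j^2(B)\le(1-\eta)\lambda$, then $m\le j+3jL\ln(1+2\|B\|_2/\sqrt\lambda)$.*

*Proof.* Keep the Gram matrix $C$ of the rows read so far, and orthonormal vectors $v_1,v_2,\ldots$. Put $Q:=I-\sum_iv_iv_i^T$. We maintain $\|QCQ\|_2\le\lambda$.

When a row $a^T$ arrives, add $\theta aa^T$ to $C$, raising $\theta$ continuously from $0$ to $1$. Whenever $\|QCQ\|_2$ equals $\lambda$, take a unit top eigenvector $u$. Store a rounding $\hat u$ with $\|\hat u-u\|\le\xi:=\eta/(20D)$, and append $v:=Q\hat u/\|Q\hat u\|$ to the list. Then $\|v-u\|\le2\xi$, and the list can be recomputed from the stored vectors.

In column $i$, emit $(1-\theta_i)a^Tv_i$. Here $\theta_i$ is the value of $\theta$ at which $v_i$ was appended, or zero if it was appended during an earlier row.

For the analysis, cut each row at the values of $\theta$ where vectors were appended. A piece of length $\delta$ becomes the row $\sqrt\delta\,a^T$. This gives a matrix $B'=JB$, where $J$ has orthonormal columns. Let column $i$ of $Y'$ be $B'v_i$, with the entries that precede the appending of $v_i$ set to zero. Then $Y=J^TY'$. With $R:=B'-Y'V^T$, we have $B-YV^T=J^TR$.

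The vector $Rv_i$ is supported on the rows that precede the appending of $v_i$. On those rows, $Rw=B'w$ for every $w$ orthogonal to $v_1,\ldots,v_{i-1}$. For such a unit vector $w$, taking $Q$, $C$ and $u$ at the moment of appending,

$$|v_i^TR^TRw-\lambda v_i^Tw|=|(v_i-u)^T(QCQ-\lambda Q)w|\le2\lambda\xi.$$

Extend the $v_i$ to an orthonormal basis. With the final $Q$ and $C$, we obtain

$$R^TR=\lambda VV^T+QCQ+E,\qquad\|E\|_2\le2D\lambda\xi=\eta\lambda/10.$$

This proves the first claim.

For the second, put $X:=RV$. By the supports just described, $X^TY'$ is strictly triangular, so $K:=I+X^TY'/\lambda$ has determinant one. Also $K=(X^TB'V-V^TEV)/\lambda$, and hence

$$\sigma_i(K)\le\sqrt{1+\eta/10}\;\sigma_i(B)/\sqrt\lambda+\eta/10.$$

This is at most $e^{-\eta/3}$ for $i\ge j$, and at most $1+2\|B\|_2/\sqrt\lambda$ for all $i$. The product of the $m$ singular values is one, which gives the bound on $m$. □

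#### 2.1.2 Amplification

The second ingredient applies when too many singular values lie near the cap for all of them to be recorded. It finds many directions that each capture about a $1/L$ fraction of the cap.

**Lemma 2.5.** *Let $w\ge20L$ be an integer, and let $b:=\lceil\beta(wL^8+De^{-2L})\rceil$ for a large absolute constant $\beta$. There is a randomized online procedure, using $O(D^2+DwL)$ words, that reads an $n\times D$ matrix $M$ with $\|M\|_2^2\le L$ and emits $10wL$ columns with one-word entries. If $\sigma_b^2(M)\ge L-10$, then with probability at least $0.98$ their span contains a $4w$-dimensional subspace on which*

$$\|M^Tu\|^2\ge(1-5\eta)\|u\|^2.$$

For symmetric $D\times D$ matrices $\Sigma\succeq0$, $C\preceq LI$ and $\Gamma\succ0$, define

$$\Phi(\Sigma,C,\Gamma):=\operatorname{tr}(\Gamma\Sigma)-\operatorname{tr}e^{2(C-LI-\Gamma^{-1})}+2\operatorname{tr}(\Gamma^{-1}-I)_+^2,$$

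and put $\Psi(\Sigma,C):=\inf_{\Gamma\succ0}\Phi(\Sigma,C,\Gamma)$. The rate $2$ in Theorem 2.1 comes from the next lemma, which is proven in §A.1.

**Lemma 2.6.** *The function $\Phi$ is convex and continuously differentiable in $\Gamma$.*

*Proof.* (of Lemma 2.5.) We first show that, for $\Sigma\succ0$ and $C+aa^T\preceq LI$, there is a vector $x$ with

$$\Psi(\Sigma_x,C+aa^T)\ge\Psi(\Sigma,C)+x^T\Sigma x,\qquad\Sigma_x:=(I+ax^T)\Sigma(I+xa^T).\tag{3}$$

Consider the open set of $\Gamma\succ0$ with $a^T\Gamma a<1$. On this set,

$$\operatorname{tr}(\Gamma\Sigma_x)-x^T\Sigma x=\operatorname{tr}(\Gamma\Sigma)+2a^T\Gamma\Sigma x-(1-a^T\Gamma a)x^T\Sigma x$$

is maximized by $x=\Gamma a/(1-a^T\Gamma a)$. By the Sherman–Morrison formula, the maximum is $\operatorname{tr}(\Gamma'\Sigma)$, where $\Gamma':=(\Gamma^{-1}-aa^T)^{-1}$. Therefore

$$\psi(\Gamma):=\max_x\big[\Phi(\Sigma_x,C+aa^T,\Gamma)-x^T\Sigma x\big]\ge\Phi(\Sigma,C,\Gamma')\ge\Psi(\Sigma,C).$$

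For the first inequality, note that the two exponential terms are equal, and that $\Gamma^{-1}\succeq\Gamma'^{-1}$ orders the last terms.

The exponential term has magnitude at most $D$. Since $\Sigma\succ0$, both $\Gamma'$ and $\Gamma^{-1}$ are bounded on each sublevel set of $\psi$. So $\psi$ has a minimizer $\Gamma_*$ in the open set. Let $x$ be the corresponding maximizer.

The function $\Gamma\mapsto\Phi(\Sigma_x,C+aa^T,\Gamma)-x^T\Sigma x$ lies below the differentiable function $\psi$ and touches it at $\Gamma_*$. Its gradient therefore vanishes there. By Lemma 2.6, its minimum over all $\Gamma\succ0$ is $\psi(\Gamma_*)$. This proves (3).

**The procedure:**

Let $\xi$ be a sufficiently small negative power of $nd$. Keep the Gram matrix $C$ of the rows read so far, and a matrix $\Sigma$, initially $E_0:=\xi I$. Each output column has its own vector $z$, initially $E_0^{1/2}h_0$. Here $h_0,h_1,\ldots$ are independent sign vectors, drawn separately for each column.

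On reading the $t$th row $a^T$:

1. Choose $x$ as in (3), by a fixed deterministic rule.
2. Round the entries of $\Sigma_x+2\xi I$ symmetrically to multiples of $\xi/D$. The result is the new $\Sigma$. It equals $\Sigma_x+E_t$, with $\xi I\preceq E_t\preceq3\xi I$.
3. In each column, emit $y_t:=x^Tz$ and replace $z$ by $z+ay_t+E_t^{1/2}h_t$.

For now, treat $z$ and $y_t$ as exact. By induction, $\mathbf E[zz^T]=\Sigma$ and $\mathbf E[y_t^2]=x^T\Sigma x$. Let $h$ be the concatenation of the sign vectors of one column. That column is $Yh$, and its final $z$ is $(M^TY+F)h$, where $Y$ and $F$ depend only on $M$ and $\|F\|^2\le3\xi(n+1)D$.

The function $\Psi$ is increasing in $\Sigma$, and its initial value is at least $-De^{-2L}$. Summing (3) gives

$$\|Y\|^2-De^{-2L}\le\Phi(\Sigma,M^TM,\Gamma)\qquad\text{for every }\Gamma\succ0.\tag{4}$$

**Precision:**

Take $\Gamma=I/(4L)$ in (4), and use $\operatorname{tr}\Sigma\le2L\|Y\|^2+2$. This gives $\|Y\|^2=O(DL^2)$ and $\operatorname{tr}\Sigma=O(DL^3)$. The same argument applies to each prefix of $M$, so all stored and emitted numbers are polynomially bounded.

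A rounding error $e$ in $z$ at step $t$ has the same effect as changing $h_t$ by $E_t^{-1/2}e$. Thus, when $z$ and the outputs are rounded to words, the emitted matrix differs negligibly from $YG$, where $G$ is a sign matrix with $p:=10wL$ columns.

**Many directions are amplified:**

Put $Z:=M^TY$ and $j:=2\cdot10^4wL^4$. Let $\Pi$ project onto the top $j$ left singular vectors of $Z$, and take $\Gamma=(I+L^2\Pi)^{-1}$ in (4). Since $F$ is negligible and $\|Z\|^2\le L\|Y\|^2$,

$$\operatorname{tr}(\Gamma\Sigma)\le\|Z-Z_j\|^2+\eta\|Y\|^2+1.$$

The last term of $\Phi$ is $2jL^4$. The matrix $M^TM-LI-\Gamma^{-1}$ has at least $b-j$ eigenvalues that are at least $-11$. Hence

$$\|Z-Z_j\|^2\ge(1-\eta)\|Y\|^2+(b-j)e^{-22}-2jL^4-De^{-2L}-1.$$

For large enough $\beta$, the right side is at least $(1-\eta)\|Y\|^2+1$.

**Completing the proof:**

Form $H\preceq Z^TZ$ by lowering the top $j$ eigenvalues of $Z^TZ$ to the $j$th, and put $\tau:=\operatorname{tr}H$. Then

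$$\tau\ge(1-\eta)\|Y\|^2+1,\qquad\|H\|^2\le\tau^2/j.$$

Each entry of $G^THG-\tau I$ has second moment at most $2\|H\|^2$. With probability $0.99$, the squared norm of this matrix is therefore at most $200p^2\tau^2/j=w\eta^2\tau^2$. In that case, $\|ZGv\|^2\ge(1-\eta)\tau\|v\|^2$ on a subspace of codimension at most $w$.

The variable $\|YG\|^2$ has mean $p\|Y\|^2$ and variance at most $2p\|Y\|^4$. Since $p\ge200L^2$, it is at most $(1+\eta)p\|Y\|^2$ with probability $0.99$. Then at least $p\eta/(1+2\eta)\ge5w$ eigenvalues of $G^TY^TYG$ are at most $(1+2\eta)\|Y\|^2$.

Intersecting the two subspaces gives one of dimension at least $4w$ on which

$$\|M^TYGv\|^2\ge(1-\eta)\tau\|v\|^2,\qquad\|YGv\|^2\le\frac{1+2\eta}{1-\eta}\tau\|v\|^2.$$

The ratio of these bounds is at least $1-4\eta$. Since $\tau\ge1$, a negligible perturbation of $YG$ remains injective on this subspace, with ratio at least $1-5\eta$. □

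#### 2.1.3 Combining the Two Procedures

*Proof.* (of Lemma 2.2.) Use the thresholds $\lambda_0(1+\eta)^i$, $i\ge0$, up to a polynomial upper bound on $4\|B\|^2$. Choose an integer $\nu\ge20L$, with $\nu=O(L\log(nd))$, so that the bound on $m$ in Lemma 2.4 is at most $\nu j$ at every threshold. Put $w:=\nu r$, and take $b$ from Lemma 2.5.

For each threshold $\lambda$, run Lemma 2.4 and emit the first $2\nu b$ columns of $Y$, rounded. Also feed a rounding $M$ of

$$\sqrt{\frac{L}{(1+2\eta)\lambda}}\,(B-YV^T)$$

to Lemma 2.5, and emit its output. The rows of $M$ are available online, and $\|M\|_2^2\le L$. The number of columns and the memory are as claimed.

Now let $\lambda$ be the smallest threshold with $\sigma_{2b}^2(B)\le(1-\eta)\lambda$. At this threshold all of $Y$ is emitted, so

$$\|(I-P)B\|_2^2\le(1+2\eta)\lambda.\tag{5}$$

If $\lambda=\lambda_0$, we are done. Otherwise $\sigma_{2b}^2(B)\ge(1-2\eta)\lambda$, and it suffices to show that $\sigma_r^2(PB)\ge(1-O(\eta))\lambda/L$.

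If $\sigma_r^2(B)\ge(1+3\eta)\lambda$, then (5) gives $\sigma_r^2(PB)\ge\eta\lambda$, as needed.

If not, consider the threshold $\lambda':=(1+\eta)^5\lambda$, which depends only on $B$. We have $\sigma_r^2(B)\le(1-\eta)\lambda'$, so capping at $\lambda'$ subtracts a matrix of rank at most $w\le b$. By Weyl's inequality, the corresponding $M$ satisfies, up to negligible error,

$$\sigma_b^2(M)\ge\frac{L(1-2\eta)}{(1+2\eta)(1+\eta)^5}\ge L-9.$$

Lemma 2.5 gives $\sigma_{4w}^2(PM)\ge1-5\eta$ with probability $0.98$. Undo the scaling and add back the subtracted matrix. Since $r+w\le4w$, Weyl's inequality gives $\sigma_r^2(PB)\ge(1-6\eta)\lambda/L$. □

### 2.2 Lower Bounds for Row-wise Updates

**Theorem 2.7.** *Let $\rho:=r/k$. Suppose $d\ge k/\epsilon$ and $n\ge\beta\rho^4k/\epsilon$, for a large absolute constant $\beta$. Any randomized one-pass algorithm that receives $A$ row-wise, and solves Rank-$(k,r)$ Approximation with probability at least $5/6$, uses*

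$$\Omega\big(nk+nk\epsilon^{-1}e^{-4\rho}\rho^{-16}\big)$$

*bits of space.*

*Proof.* Let $s$ be the space. There are $2^{nk}$ zero-one matrices supported on the first $k$ columns, and each must be returned exactly. Hence $s\ge nk-1$.

Put

$$t:=\lceil4\rho^2+39\rho\rceil,\qquad a_j:=\lfloor k\epsilon^{-1}e^{-j/\rho}\rfloor\quad(1\le j\le t),\qquad N:=\lfloor n/t\rfloor.$$

Then $t\le44\rho^2$ and $t/\rho\le4\rho+40$. So the second term of the claimed bound is $O(n(a_t+1)/t^8)$.

We may assume that $a_t$ is at least a large constant times $kt^8$, since otherwise the first term dominates. By hypothesis, $N$ is at least a large constant times $\rho^2k/\epsilon$. It suffices to derive a contradiction from

$$s\le c_2Na_t/t^7,\tag{6}$$

where $c_2$ is a small absolute constant.

**The hard instance:**

Fix a subspace $V_1\subseteq\mathbb R^d$ of dimension $a_1$. For $j\ge2$, let $V_j$ be a uniformly random $a_j$-dimensional subspace of $V_{j-1}$. Let the columns of $Q^j$ be an orthonormal basis determined by $V_j$.

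Phase $j$ consists of the rows of $A^j:=G^j(Q^j)^T$, where the $G^j$ are independent $N\times a_j$ standard Gaussian matrices. The matrix $A$ stacks $A^1,\ldots,A^t$, followed by zero rows.

The variable $\|A\|^2$ is chi-squared with $N\sum_ja_j\le N\rho k/\epsilon$ degrees of freedom. The squared norm of $A$ on any $k$ orthonormal directions chosen from $V_t$ is chi-squared with $kNt$ degrees of freedom. By Chebyshev's inequality, with probability $0.98$,

$$\|A\|^2\le2N\rho k/\epsilon,\qquad\|A_k\|^2\ge kN(t-1).$$

When (2) also holds,

$$\|A-\tilde A\|^2\le(\Delta_k+2\epsilon\|A\|)^2\le\Delta_k^2+8\epsilon\|A\|^2.$$

Let $U$ be the normalized output, as in (1), set to zero if its rank exceeds $r$. With probability at least $0.8$,

$$\langle A,U\rangle^2\ge\|A_k\|^2-8\epsilon\|A\|^2\ge kN(t-1-16\rho).\tag{7}$$

**What the algorithm remembers:**

We compare $U$ with a conditional mean of $A$. To control the fluctuation around that mean, we also condition on a small sketch, which the algorithm never sees.

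Let $S^j$ be an independent $(Na_j)\times N$ sign matrix, and put $z^j:=(S^j)^T\operatorname{vec}(G^j)$. Let $\mathcal F_j$ consist of $V_i$, $S^i$, $z^i$ and the memory state after phase $i$, for all $i\le j$. Define

$$\hat A:=\mathbf E[A\mid\mathcal F_t],$$

with blocks $\hat A^j$.

Given $\mathcal F_j$, the rest of $\mathcal F_t$ is a function of fresh randomness. Thus $\hat A^j=\mathbf E[A^j\mid\mathcal F_j]$. Moreover, for $j>i$, the subspace $V_j$ is uniformly random in $V_i$ given $\mathcal F_i$.

**Lemma 2.8.** *With probability at least $0.99$, $|\langle A-\hat A,U\rangle|\le\sqrt N$.*

*Proof.* The matrix $U$ is determined by $\mathcal F_t$. It is also a function of $A$ alone. Write $U^j$ for its blocks, and consider

$$\frac1N\sum_j(z^j)^T(S^j)^T\operatorname{vec}(U^jQ^j).$$

Given $A$ and the subspaces, this is an unbiased estimate of $\langle A,U\rangle$. Its terms are independent, and the $j$th has variance at most $2\|G^j\|^2\|U^j\|^2/N$ [CW09, (1)]. Its mean squared error is therefore at most $2\,\mathbf E\|A\|^2/N\le2\rho k/\epsilon$.

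The estimate is a function of $\mathcal F_t$. Among all such functions, the conditional mean $\langle\hat A,U\rangle$ has the least mean squared error. The claim follows from Markov's inequality and $N\ge200\rho k/\epsilon$. □

**Lemma 2.9.** *Under (6), with probability at least $0.97$, $\|\hat A\|_2^2\le(4\rho+8)N$.*

*Proof.* Put $\theta:=1/(3t^2)$, $m:=\lfloor c_1\theta^2a_t\rfloor$ and $\bar N:=(1+1/\rho)N$. We use three events, each of probability at least $0.99$.

First, Fact 1.3 gives

$$\mathbf E\max_j(\|G^j\|_2-\sqrt N)_+\le\sqrt{a_1}+\sqrt{2t}\le2\sqrt{a_1}.$$

By conditional Jensen and Markov's inequality, with probability $0.99$ every $j$ has

$$\|\hat A^j\|_2^2\le(\sqrt N+200\sqrt{a_1})^2\le\bar N.\tag{8}$$

Second, condition on $\mathcal F_{j-1}$, $V_j$ and $S^j$. The sketch $z^j$ determines the component of $\operatorname{vec}(G^j)$ in the columnspace of $S^j$, and this component has expected squared norm at most $N$. The orthogonal component is a standard Gaussian independent of $z^j$. The new memory state carries at most $s$ bits about it. By Fact 1.2,

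$$\mathbf E\|\hat A^j\|^2\le N+2s.$$

We have $\theta m=\Omega(a_t/t^6)$. So by (6) and our assumption on $a_t$, with probability $0.99$ every $j$ has

$$\sigma_{m+1}^2(\hat A^j)\le\frac{100t(N+2s)}m\le\theta N.\tag{9}$$

Third, let $W_i\subseteq V_i$ be the span of the top $m$ right singular vectors of $\hat A^i$, regarded as a map on $V_i$. It is determined by $\mathcal F_i$. By Fact 1.4 and a union bound, with probability $0.99$ all $i<j$ satisfy

$$\|P_{W_i}P_{V_j}\|_2^2\le a_j/a_i+\theta\le e^{-(j-i)/\rho}+2\theta.\tag{10}$$

The last step uses $1/a_t\le\theta$ to absorb the rounding of the dimensions.

By (8) and (9), $(\hat A^i)^T\hat A^i\preceq\bar NP_{W_i}+\theta NI$. The rows of $\hat A^j$ lie in $V_j$. So for $i<j$, (10) gives

$$\|\hat A^i(\hat A^j)^T\|_2\le\|\hat A^iP_{V_j}\|_2\|\hat A^j\|_2\le\bar N\sqrt{e^{-(j-i)/\rho}+3\theta}\le\bar N\big(e^{-(j-i)/(2\rho)}+1/t\big).$$

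The spectral norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. Therefore

$$\|\hat A\hat A^T\|_2\le\bar N\Big(1+\sum_{i\in\mathbb Z}e^{-|i|/(2\rho)}\Big)\le\bar N(4\rho+2)\le(4\rho+8)N.\qquad\square$$

**Completing the proof:**

Since $U$ has rank at most $r$ and norm at most one, $|\langle\hat A,U\rangle|\le\sqrt r\,\|\hat A\|_2$. By the two lemmas, with probability at least $0.96$,

$$|\langle A,U\rangle|\le\sqrt{r(4\rho+8)N}+\sqrt N\le(2\rho+3)\sqrt{kN}.$$

This and (7) hold together with positive probability. They imply

$$t\le(2\rho+3)^2+16\rho+1=4\rho^2+28\rho+10<4\rho^2+39\rho,$$

contradicting the choice of $t$. □

## 3 Turnstile Updates

The algorithm of §2.1 needs each row to be complete when it is read. The next theorem shows that its saving is impossible when entries can be revised.

**Theorem 3.1.** *Suppose $\min(n,d)\ge\beta k\epsilon^{-2}\log(nd)$, for a large absolute constant $\beta$. Consider a randomized one-pass turnstile algorithm that, with probability at least $5/6$, outputs a matrix $\tilde A$ of any rank with $\|A-\tilde A\|\le(1+\epsilon)\Delta_k$. It uses $\Omega((n+d)k\epsilon^{-1}\log(nd))$ bits of space.*

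*Proof.* By transposing, assume $n\ge d$. We may also assume that the space $s$ is at most $\epsilon nd$, since otherwise the bound follows from the hypothesis on $d$.

**The hard instance:**

Let $q:=\lceil\log_2(nd)\rceil$, and let $\kappa$ be the least integer with $4^\kappa\ge100\epsilon d/k$. Draw independent $n\times d$ standard Gaussian matrices $G^1,\ldots,G^{q+\kappa}$. Alice inserts $\sum_i2^iG^i$ and sends the memory state $Z$.

Fix $\lfloor d/k\rfloor$ disjoint blocks of $k$ columns. Bob has a block $J$ and a level $l\in\{1,\ldots,q\}$. His side information $Y$ consists of the entries of $G^i$ outside $J$ for $i>l$, and the entries of $G^i$ inside $J$ for $i>l+\kappa$. He subtracts the corresponding terms.

The algorithm succeeds with probability $5/6$ for each pair $(J,l)$. To use all pairs at once, we leave its coins random and public, and condition on them implicitly in every conditional expectation and mutual information.

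The resulting matrix $A$ has a part $H$ on the columns of $J$, and a part $R$ on the other columns. Their entries are independent Gaussians, independent of $Y$, with variances

$$v_H:=\sum_{i=1}^{l+\kappa}4^i,\qquad v_R:=\sum_{i=1}^l4^i.$$

Note that $4^\kappa v_R\le v_H\le2\cdot4^{l+\kappa}$ and $\Delta_k\le\|R\|$. Split the output into $\tilde H$ and $\tilde R$ in the same way.

**The output must approximate $H$:**

Given $Y$ and the coins, there are at most $2^s$ possible outputs. By (1), the Gaussian tail bound and a union bound, with probability at least $1-2e^{-6}$ all of them satisfy

$$\|R-\tilde R\|^2\ge\|R\|^2-v_R(2s+12).$$

By Chebyshev's inequality, with probability $0.98$ we also have

$$1\le\|R\|^2\le2ndv_R,\qquad\|H\|^2\ge0.81\,nkv_H.$$

These conditions and (2) hold together with probability at least $0.8$. When they do, $\|A-\tilde A\|^2\le(1+8\epsilon)\|R\|^2$, and so

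$$\|H-\tilde H\|^2\le v_R(16\epsilon nd+2s+12)\le20\epsilon ndv_R\le nkv_H/5\le\|H\|^2/4.$$

Let $U$ be the normalization of $\tilde H$. On this event, $\langle H,U\rangle\ge(\sqrt3/2)\|H\|$. Using Cauchy–Schwarz on its complement,

$$\mathbf E\langle H,U\rangle\ge\Big(0.8\cdot0.9\cdot\frac{\sqrt3}2-\sqrt{0.2}\Big)\sqrt{nkv_H}\ge\frac16\sqrt{nkv_H}.$$

Since $U$ is determined by $(Z,Y)$ and has norm at most one,

$$\mathbf E\big\|\mathbf E[H\mid Z,Y]\big\|^2\ge nkv_H/36.\tag{11}$$

**Completing the proof:**

Let $G^l_J$ be the part of $G^l$ on the columns of $J$. It equals $(2^l/v_H)H$ plus a centered Gaussian matrix independent of $(H,R,Y)$. The triple $(H,R,Y)$ determines Alice's input, and hence $Z$. So (11) gives

$$\mathbf E\big\|\mathbf E[G^l_J\mid Z,Y]\big\|^2\ge\frac{4^lnk}{36v_H}\ge\frac{nk}{72\cdot4^\kappa}.$$

The side information $Y$ is a function of $G^{>l}:=(G^i)_{i>l}$. By Jensen's inequality, conditioning on $(Z,G^{>l})$ in place of $(Z,Y)$ cannot decrease the left side. Sum over the blocks and apply Fact 1.2, conditionally on $G^{>l}$:

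$$2I(G^l;Z\mid G^{>l})\ge\Big\lfloor\frac dk\Big\rfloor\frac{nk}{72\cdot4^\kappa}=\Omega(nk/\epsilon).$$

By the chain rule, these $q$ mutual informations sum to at most $s$. Thus $s=\Omega(nk\epsilon^{-1}\log(nd))$. □

## A Proofs of the Matrix Inequalities

### A.1 Proof of Lemma 2.6

The function $f(x):=(x-1)_+^2$ is continuously differentiable, and hence so is $\Phi$. The first term of $\Phi$ is linear in $\Gamma$, so only the other two matter for convexity.

Let $\Gamma$ move along a line segment. Put $X:=\Gamma^{-1}$, and denote derivatives by dots, so that $\ddot X=2\dot X\Gamma\dot X$. Let $R:=e^{2(C-LI-X)}$. Since $C\preceq LI$, we have $0\prec R\preceq I$. Then

$$\begin{aligned}
(\operatorname{tr}R)''&=4\int_0^1\operatorname{tr}(R^u\dot XR^{1-u}\dot X)\,du-4\operatorname{tr}(R\dot X\Gamma\dot X)\\
&\le4\operatorname{tr}\big(R\dot X(I-\Gamma)\dot X\big)\\
&\le4\operatorname{tr}\big(\dot X(I-\Gamma)_+\dot X\big).
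\end{aligned}$$

The first inequality is the weighted AM–GM inequality, applied in an eigenbasis of $R$. The second uses $0\preceq R\preceq I$.

Now work in an eigenbasis of $X$, with eigenvalues $x_i>0$. Wherever no $x_i$ equals one,

$$(\operatorname{tr}f(X))''=\operatorname{tr}(f'(X)\ddot X)+\sum_{i,j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}\,\dot X_{ij}^2,$$

where the quotient means $f''(x_i)$ if $x_i=x_j$. The first term and all the quotients are nonnegative. If $x_i>1$, the quotient is $2$ when $x_j>1$, and is $2(x_i-1)/(x_i-x_j)$ when $x_j<1$. So in every case it is at least $2(1-1/x_i)_+$. Hence

$$2(\operatorname{tr}f(X))''\ge4\operatorname{tr}\big(\dot X(I-\Gamma)_+\dot X\big)\ge(\operatorname{tr}R)''.$$

On a segment where $\det(\Gamma-I)$ is not identically zero, this holds at all but finitely many points. Since $\Phi$ is continuously differentiable, it is convex on such a segment. Every other segment is a limit of these. □

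### A.2 Proof of Lemma 2.3

We use the block decomposition of [CNW16]. Put $T:=SS^T/D-I$. For a unit vector $x$, the moment bound of [CW09, Lemma 2.7] gives

$$\big(\mathbf E(x^TTx)^{2h}\big)^{1/h}=O(h/D).$$

That bound requires $4h$-wise independence and $D$ larger than a constant times $h$, both of which hold here.

Let $W$ be a subspace of dimension at most $2h$, and take a $1/4$-net of its unit sphere with at most $9^{2h}$ points. Summing over the net,

$$\mathbf E\|P_WTP_W\|_2^2\le4\Big(\sum_x\mathbf E(x^TTx)^{2h}\Big)^{1/h}=O(h/D).$$

Split the right singular vectors of $F$, in decreasing order of singular value, into groups of $h$. Let $W_i$ be the span of the $i$th group, and $s_i$ its largest singular value. Each $s_{i+1}^2$ is at most the average squared singular value in group $i$. Thus $\sum_is_i^2\le1+\|F\|^2/h\le2$.

The squared spectral norm of a block matrix is at most the sum of the squared spectral norms of its blocks. Therefore

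$$\mathbf E\|FTF^T\|_2^2\le\sum_{i,j}s_i^2s_j^2\,\mathbf E\|P_{W_i+W_j}TP_{W_i+W_j}\|_2^2=O(h/D).$$

The lemma follows from Markov's inequality. □
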